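# A short proof of the equivalence between linear bilevel programming and linear optimization over the efficient set

Claude

*Autonomous unpublished manuscript*

Fülöp proved that the linear bilevel programming problem (optimistic, with all constraints at the lower level) and linear optimization over the efficient set can be transformed into each other, and deduced that the second problem is NP-hard. We obtain each of the three assertions from one formula for the set of points dominating a given point. The two transformations need no auxiliary theorem, and the hardness proof needs only the NP-completeness of PARTITION.

bilevel programming; multiobjective programming; efficient set; NP-hardness

## 1. Introduction

This note concerns two nonconvex problems with linear data. One is the linear bilevel programming problem

$$\max_{x^1}\ {c^{11}}^Tx^1+{c^{12}}^Tx^2,\ \text{ where } x^2 \text{ solves} \tag{1.1}$$

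$$\max_{x^2}\ {c^{21}}^Tx^1+{c^{22}}^Tx^2 \tag{1.2}$$

$$\text{s.t. }\ A_1x^1+A_2x^2\le b, \tag{1.3}$$

in which a leader selects $x^1\in\mathbb R^{n_1}$ and a follower replies with $x^2\in\mathbb R^{n_2}$. The replies that the follower strictly prefers to $x^2$ form the set

$$B(x^1,x^2)=\{z\in\mathbb R^{n_2}\mid A_1x^1+A_2z\le b,\ \ {c^{22}}^Tz>{c^{22}}^Tx^2\}.$$

A pair $(x^1,x^2)$ is *feasible* if it satisfies (1.3) and $B(x^1,x^2)=\emptyset$. It is *optimal* if it maximizes the objective in (1.1) among the feasible pairs.

The other problem arises from a multicriteria linear program

$$\max\ Cx\ \text{ s.t. }\ x\in P, \tag{1.4}$$

with a $k\times n$ matrix $C$ and a polyhedron $P\subseteq\mathbb R^n$. The points dominating $x$ form the set

$$D(x)=\{z\in P\mid Cz\ge Cx,\ \ Cz\ne Cx\}.$$

The *efficient set* is $E(P)=\{x\in P\mid D(x)=\emptyset\}$, and for $d\in\mathbb R^n$ the problem is

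$$\max\ d^Tx\ \text{ s.t. }\ x\in E(P). \tag{1.5}$$

Neither problem is assumed to be feasible or bounded.

An optimal pair of (1.1)-(1.3) need not be efficient for the objectives of the two players [13]. Fülöp [7] showed, however, that the feasible pairs are exactly the efficient points for $\operatorname{rank}A_1+2$ suitable criteria. Using the efficiency test of Ecker and Kouada [4], he also wrote every problem (1.5) as a bilevel problem. He derived the NP-hardness of (1.5) from that of bilevel programming [2,9]. Nonlinear counterparts of his first reformulation appear in [5,6], and similar criteria are applied to polyhedral projection in [12]. The hardness of (1.5) was proved again by Kuno [11], and by van Rossum and Dollevoet [14] through a theorem on fractionally Pareto-optimal matchings.

We prove all of Fülöp's results by computing $D(x)$. Each computation uses the same evident fact:

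$$\text{if } v\ge0 \text{ and all entries of } w \text{ are positive, then }\quad v\ne0\iff w^Tv>0. \tag{1.6}$$

Throughout, $e$ is a vector of ones of the appropriate length.

In Section 2 we keep Fülöp's criteria, and one product formula replaces his two arguments by contradiction. The gain there is only in the verification. The larger saving is in the hardness proof, which uses no bilevel problem and no specially designed criteria: $C$ is the identity matrix. It borrows the device of enforcing integrality through $\min\{x_i,1-x_i\}$ from bilevel programming [1,3]. We have not compared this reduction with the proof in [11], and claim no priority over that proof.

In Section 3 we treat the opposite direction with a bilevel problem containing one copy of $P$, where [7] has two. Its lower level is a classical scalarization [4,15]. The known properties of that scalarization are not assumed, since they reduce to the single line (3.4).

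## 2. A multicriteria description of the bilevel feasible set

Given (1.1)-(1.3), let $P$ be the set of points $x=(x^1,x^2)$ satisfying (1.3). Put $r=\operatorname{rank}A_1$ and let $\bar A_1$ consist of $r$ linearly independent rows of $A_1$, so that $\ker\bar A_1=\ker A_1$. As in [7], take the $r+2$ criteria

$$Cx=\big(\bar A_1x^1,\ \ -e^T\bar A_1x^1,\ \ {c^{22}}^Tx^2\big). \tag{2.1}$$

If $r=0$, the first block is absent and the middle criterion is zero.

**Proposition 2.1:** *With the criteria (2.1), the feasible set of (1.1)-(1.3) equals $E(P)$.*

**Proof:** Let $x\in P$ and $z=(z^1,z^2)$. The first $r+1$ entries of $C(z-x)$ sum to zero. By (1.6), they are all nonnegative exactly when they all vanish, that is, when $A_1z^1=A_1x^1$. For such $z$, the remaining conditions for $z\in D(x)$ read $A_1x^1+A_2z^2\le b$ and ${c^{22}}^Tz^2>{c^{22}}^Tx^2$. Thus

$$D(x)=(x^1+\ker A_1)\times B(x^1,x^2). \tag{2.2}$$

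The first factor is nonempty, so $D(x)=\emptyset$ if and only if $B(x^1,x^2)=\emptyset$. ∎

Maximizing the leader's objective over this common set gives the first half of the equivalence.

**Corollary 2.1:** *With $P$ and $C$ as above and $d=(c^{11},c^{12})$, problems (1.1)-(1.3) and (1.5) have the same optimal solutions.*

For the complexity of (1.5) we use PARTITION: given a vector $a$ of $p$ positive integers, decide whether $2a^Tx=a^Te$ for some $x\in\{0,1\}^p$. This problem is NP-complete [8,10]. Its equation already prevents one solution $x$ from lying above another, so it does the work of the extra criterion in (2.1).

**Proposition 2.2:** *Problem (1.5) with rational data is NP-hard, even when $C$ is the identity matrix and $P$ is a nonempty polytope.*

**Proof:** Given $a$, let $C$ be the identity matrix of order $2p$, let $d=(0,-e)$, and let

$$P=\{(x,y)\in\mathbb R^{2p}\mid 2a^Tx=a^Te,\ \ 0\le y\le x\le e-y\}.$$

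These data can be written down in polynomial time, and $P$ is bounded and contains $(e/2,0)$. If $(x',y')\ge(x,y)$ are points of $P$, then $a^T(x'-x)=0$, so $x'=x$ by (1.6). Hence, for $(x,y)\in P$ and with the minimum taken entrywise,

$$D(x,y)=\{x\}\times\{y'\ne y\mid y\le y'\le\min(x,e-x)\}. \tag{2.3}$$

So $E(P)$ is the nonempty compact set of points of $P$ with $y=\min(x,e-x)$. On this set the objective $-e^Ty$ is nonpositive, and it is zero exactly when $x\in\{0,1\}^p$. The optimal value of (1.5) is therefore zero if and only if the instance of PARTITION has a solution. ∎

## 3. A bilevel description of the efficient set

Now let (1.5) be given, with $P=\{y\in\mathbb R^n\mid Ay\le\bar b\}$. Let the leader prescribe lower bounds $u\in\mathbb R^k$ for the criteria, and let the follower maximize the sum of the criteria:

$$\max_u\ d^Ty,\ \text{ where } y \text{ solves} \tag{3.1}$$

$$\max_y\ e^TCy \tag{3.2}$$

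$$\text{s.t. }\ Ay\le\bar b,\ \ u-Cy\le0. \tag{3.3}$$

This has the form (1.1)-(1.3) with $x^1=u$ and $x^2=y$, and its sets of better replies are

$$B(u,y)=\{z\in P\mid Cz\ge u,\ \ e^TCz>e^TCy\}.$$

**Proposition 3.1:** *The following conditions on $y\in\mathbb R^n$ are equivalent:*

*(a) $y\in E(P)$;*

*(b) $(Cy,y)$ is feasible for (3.1)-(3.3);*

*(c) $(u,y)$ is feasible for (3.1)-(3.3) for some $u\in\mathbb R^k$.*

**Proof:** Each condition requires $y\in P$. For $y\in P$ and $u\le Cy$ we have

$$D(y)=B(Cy,y)\subseteq B(u,y). \tag{3.4}$$

The equality is (1.6) with $v=C(z-y)$ and $w=e$, and the inclusion holds because $Cz\ge Cy$ implies $Cz\ge u$. The equality gives (a) $\Leftrightarrow$ (b), the inclusion gives (c) $\Rightarrow$ (b), and (b) is a special case of (c). ∎

**Corollary 3.1:** *Problems (1.5) and (3.1)-(3.3) take the same objective values on their feasible sets. In particular, if either is feasible, so is the other, and if either has a finite optimal value, the other has the same one. The following conditions on $y\in\mathbb R^n$ are equivalent:*

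*(a) $y$ is optimal for (1.5);*

*(b) $(Cy,y)$ is optimal for (3.1)-(3.3);*

*(c) $(u,y)$ is optimal for (3.1)-(3.3) for some $u\in\mathbb R^k$.*

**Proof:** By Proposition 3.1, both sets of values equal $\{d^Tz\mid z\in E(P)\}$. Each of (a)-(c) is the corresponding condition of that proposition, together with the requirement that $d^Ty$ be the largest element of this set. ∎

The statements for the particular bilevel problem of [7] follow as well. That problem is obtained from (3.1)-(3.3) by substituting $u=Cx$, adding the constraints $Ax\le\bar b$, and subtracting from (3.2) the term $e^TCx$, which is constant for the follower. A pair $(x,y)$ is thus feasible there exactly when $x\in P$ and $(Cx,y)$ is feasible here. Since $E(P)\subseteq P$, Proposition 3.1 holds for that problem with $(y,y)$ in (b) and with $(x,y)$, for some $x\in\mathbb R^n$, in (c). Corollary 3.1 then holds with the same replacements and the same proof.

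## References

[1] C. Audet, P. Hansen, B. Jaumard and G. Savard, "Links between linear bilevel and mixed 0-1 programming problems", *Journal of Optimization Theory and Applications* **93**, 273-300 (1997).

[2] J.F. Bard, "Some properties of the bilevel programming problem", *Journal of Optimization Theory and Applications* **68**, 371-378 (1991).

[3] O. Ben-Ayed and C.E. Blair, "Computational difficulties of bilevel linear programming", *Operations Research* **38**, 556-560 (1990).

[4] J.G. Ecker and I.A. Kouada, "Finding efficient points for linear multiple objective programs", *Mathematical Programming* **8**, 375-377 (1975).

[5] G. Eichfelder, "Multiobjective bilevel optimization", *Mathematical Programming* **123**, 419-449 (2010).

[6] J. Fliege and L.N. Vicente, "Multicriteria approach to bilevel optimization", *Journal of Optimization Theory and Applications* **131**, 209-225 (2006).

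[7] J. Fülöp, "On the equivalency between a linear bilevel programming problem and linear optimization over the efficient set", Working Paper 93-1, Laboratory of Operations Research and Decision Systems, Computer and Automation Institute, Hungarian Academy of Sciences, Budapest, 1993.

[8] M.R. Garey and D.S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*, W.H. Freeman, 1979.

[9] R.G. Jeroslow, "The polynomial hierarchy and a simple model for competitive analysis", *Mathematical Programming* **32**, 146-164 (1985).

[10] R.M. Karp, "Reducibility among combinatorial problems", in R.E. Miller and J.W. Thatcher (eds.), *Complexity of Computer Computations*, Plenum Press, New York, 85-103 (1972).

[11] T. Kuno, "Linear optimization over efficient sets", *RIMS Kôkyûroku* **1676** (2010).

[12] A. Löhne and B. Weißing, "Equivalence between polyhedral projection, multiple objective linear programming and vector linear programming", *Mathematical Methods of Operations Research* **84**, 411-426 (2016).

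[13] P. Marcotte and G. Savard, "A note on the Pareto optimality of solutions to the linear bilevel programming problem", *Computers and Operations Research* **18**, 355-359 (1991).

[14] B. van Rossum and T. Dollevoet, "Pareto-optimal linear programming", arXiv:2509.18073 (2025).

[15] R.E. Wendell and D.N. Lee, "Efficiency in multiple objective optimization problems", *Mathematical Programming* **12**, 406-414 (1977).
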